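# RECOVERING THE CONDITIONAL DENSITY OF AUTOREGRESSIVE CENSORED LIFETIMES FROM THEIR STATUS AT TWO FIXED TIMES

Claude

*Autonomous unpublished manuscript*

We consider stationary lifetimes that follow a linear state-space model, such as an autoregression, with unknown order, coefficients and innovation law. They are subject to independent right censoring, and we observe only whether each unit is still at risk at a fixed time $\tau$. Assume a mild smoothness condition, a marginal law that is determined by its moments and has positive density at $\tau$, and two nondegeneracy conditions on the roots. The last two are automatic for a first-order autoregression with nonzero coefficient. We prove that the binary sequence then determines the law of the whole lifetime process, up to a dilation about $\tau$. Two inspection times remove the dilation. In a continuous regression on a functional covariate that is independent of the errors and has positive joint small ball probabilities, they identify the conditional density on the whole line, including beyond the end of follow-up.

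We also obtain rates for first-order errors with a positive coefficient and a sub-Gaussian innovation density of bounded variation. With a Lipschitz regression and i.i.d. covariates of polynomial small ball probability, the minimax uniform risk lies between $\exp\{-C(\log\log n)^2\}$ and $\exp\{-c(\log\log n)^2\}$. Without covariates, each moment can be estimated at the rate $n^{-1/2+o(1)}$.

Key words: Appell polynomials, Censored data, Clipped time series, Conditional density, Functional data, Identifiability, Minimax rate.

## 1. Introduction

The conditional density of a response $Y$ given a covariate $X$ is a basic tool of nonparametric prediction, and its estimation from dependent data has a long history. Fan et al. (1996) introduced the local linear estimator for time series. Demongeot et al. (2013) adapted it to a functional covariate, and Xiong et al. (2018) proved its asymptotic normality for functional time series. Benkhaled et al. (2020) obtained the same conclusion for strongly mixing data with a censored response.

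In the censored setting, the lifetimes $(Y_i)$ form a stationary sequence, and the censoring times $(C_i)$ are i.i.d. with distribution function $G=1-\overline G$, independently of the lifetimes. One records $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbf 1\{Y_i\le C_i\}$. The limit theorems are confined to points below the end of follow-up $\tau_G=\sup\{t:G(t)<1\}$. They treat dependence as an obstacle, and aim to recover what is true for independent data (see also Cai, 1998). For independent data the restriction is unavoidable. However, the errors in the simulation study of Benkhaled et al. (2020) are autoregressive. We ask how much dependence of this kind reveals about the part of the distribution that is never observed.

Earlier nonparametric ways of reaching that part rely on covariates. Van Keilegom and Akritas (1999) transfer tail information from lightly to heavily censored covariate values. Lewbel and Linton (2002), for censored responses, and Matzkin (1992), for binary ones, use a regression function that moves the errors across the threshold. Without covariates, the classical result is the arcsine law, by which the signs of a centred *Gaussian* sequence determine its law up to scale (Van Vleck and Middleton, 1966; Kedem, 1980). Cambanis and Masry (1978) treat other transformations of Gaussian processes. Identification theorems for hidden Markov chains with a continuous state use injective operators (Hu and Shum, 2012) or additive noise (Gassiat et al., 2020). A binary observation provides neither.

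We work with the following class of sequences.

**Definition 1.** A real sequence $(Y_i)_{i\in\mathbb Z}$ is a *linear state-space sequence* with roots $\lambda_1,\dots,\lambda_D$ if

$$Y_i=\mu+s_{i,1}+\dots+s_{i,D},\qquad s_i=\Lambda s_{i-1}+\varepsilon_i=\sum_{j\ge0}\Lambda^j\varepsilon_{i-j}.$$

Here $D\ge1$, the roots are distinct points of the open unit disc, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$, and the $\varepsilon_i$ are i.i.d. centred vectors in $\mathbb C^D$ with finite moments of all orders.

The coordinates of $\varepsilon_i$ may be dependent. By partial fractions, the class contains the causal ARMA$(D,q)$ sequences with $q<D$, distinct autoregressive roots and finite moments. The variable $Y_i$ may also be the logarithm of a lifetime.

We prove that, under the hypotheses of Section 3, the Gaussian assumption behind the arcsine law is not needed for identification. The single indicator $\mathbf 1\{T_i>\tau\}$ determines the order, the roots and, up to scale, the law of the process. For independent lifetimes it would determine one number. To our knowledge, no result of this kind was available for an unspecified innovation law. In the first-order case, under uniform regularity conditions, we also find the minimax rate up to the constant in its exponent.

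The proof uses the expansion of functions of a linear process in Appell polynomials. This tool comes from the limit theory of such processes (Giraitis and Surgailis, 1986; Avram and Taqqu, 1987; see also Ho and Hsing, 1997). The new ingredient is an induction that converts information on $(Y_i-\tau)^m$ into information on $(Y_i-\tau)^{m+1}$. It works because the $(m+1)$th derivative of $v^m\mathbf 1\{v>0\}/m!$ is the same Dirac mass for every $m$.

Section 2 describes the observations and the estimator, and Section 3 lists the hypotheses. The results are stated in Section 4 and illustrated in Section 5. All proofs are in Section 6.

## 2. The model

Fix a time $\tau$. A *status sequence at $\tau$* is a sequence of binary variables $B_i$ which, given $(\varepsilon_j)_{j\in\mathbb Z}$, are independent with success probabilities

$$a+b\,\mathbf 1\{Y_i>\tau\},\qquad a\ge0,\quad b>0,\quad a+b\le1. \tag{1}$$

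The constants $a$ and $b$ are unknown. For $\tau<\tau_G$, the at-risk indicators $B_i^\tau=\mathbf 1\{T_i>\tau\}$ satisfy (1) with $a=0$ and $b=\overline G(\tau)$. General $a$ and $b$ allow the status to be misclassified at unknown rates.

Now let $(X_i)$ be a stationary sequence in a semi-metric space $(\mathcal F,d)$, and let

$$Y_i=r(X_i)+Z_i, \tag{2}$$

where $(Z_i)$ is a linear state-space sequence and $(X_i)$, $(Z_i)$, $(C_i)$ are mutually independent. Fix $x\in\mathcal F$ and put $Y_i^x=r(x)+Z_i$. The conditional density $f^x$ is the density of $Y_0^x$. For two fixed times $\tau_1<\tau_2<\tau_G$, the observations are

$$(X_i,B_i^{\tau_1},B_i^{\tau_2}),\qquad i=1,\dots,n. \tag{3}$$

Neither $T_i$ itself nor $\delta_i$ is used.

For estimation we suppose that $Y_i^x=\rho Y_{i-1}^x+\xi_i$, where the $\xi_i$ are i.i.d. with density $g$. The parameter is $\theta=(\rho,g,b_{\tau_1},b_{\tau_2})$, with $b_\tau=\overline G(\tau)$, and $f_\theta$ is the stationary density. The parameter set $\Theta$ is given in (H6) below.

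Let $\mathcal I(J,m)$ be the family of subsets of $\{-J,\dots,0\}$ with at most $m$ elements. Choose integers $p\ge2$ and $N$, and put

$$J=N^3,\qquad h_K=e^{-2N^3},\qquad K_i=\mathbf 1\{d(x,X_i)\le h_K\}.$$

For $\tau\in\{\tau_1,\tau_2\}$ and $I\in\mathcal I(J,p+2)$, define

$$\pi_I^\tau(\theta)=b_\tau^{|I|}\,\mathbb P_\theta(Y_j^x>\tau,\ j\in I),\qquad 
\widehat\pi_I^\tau=\frac{\sum_{i=J+1}^n\prod_{j\in I}K_{i+j}B_{i+j}^\tau}{\sum_{i=J+1}^n\prod_{j\in I}K_{i+j}},$$

with $0/0=0$. Write $\pi(\theta)$ and $\widehat\pi$ for the resulting finite vectors, and $\|\cdot\|$ for the maximum norm. Fix a sequence in $\Theta$ whose image under $\pi$ is dense in $\pi(\Theta)$. Let $\widehat\theta$ be its first term satisfying

$$\|\widehat\pi-\pi(\widehat\theta)\|\le\inf_{\theta\in\Theta}\|\widehat\pi-\pi(\theta)\|+1/n. \tag{4}$$

The estimator of the conditional density is $\widehat f^x=f_{\widehat\theta}$.

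## 3. Notations and hypotheses

Let $\mathcal G_i=\sigma(\varepsilon_j,\ j\le i)$ and $\phi_x(h)=\mathbb P(d(x,X_0)\le h)$. For $\alpha\in\{0,1,\dots\}^D$, put $|\alpha|=\sum_l\alpha_l$ and $\lambda^\alpha=\prod_l\lambda_l^{\alpha_l}$. The $l$th unit vector is $e_l$.

The first five hypotheses concern a sequence $(Y_i)$ as in Definition 1 and a time $\tau$.

(H1) The map $\alpha\mapsto\lambda^\alpha$ is injective. In particular, no root is zero.

(H2) For every $N$ there is a $k$ such that the forecast error $Y_k-\mathbb E[Y_k|\mathcal G_0]$ has a bounded density with $N$ bounded continuous derivatives.

(H3) The density $f$ of $Y_0$, which is smooth by (H2), satisfies $f(\tau)>0$.

(H4) $\mathrm{Cov}(\mathbf 1\{Y_0>\tau\},s_{0,l})\ne0$ for $l=1,\dots,D$.

(H5) The law of $Y_0$ is determined by its moments.

The last two are used only for rates. They involve constants $L\ge2$ and $\nu>0$.

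(H6) $\theta$ belongs to the set $\Theta$ defined by the following conditions:

(i) $1/L\le\rho\le1-1/L$;

(ii) $g$ has total variation at most $L$ on $\mathbb R$, and $\mathbb E\exp(\xi_0^2/L^2)\le2$;

(iii) $f_\theta(\tau)\ge1/L$ and $1/L\le b_\tau\le1$ for $\tau=\tau_1,\tau_2$.

(H7) The $X_i$ are i.i.d., $\phi_x(h)\ge h^\nu/L$ for $0<h\le1$, and $|r(x')-r(x)|\le L\,d(x,x')$ for all $x'$.

We write $\mathcal P$ for the class of models (2) that satisfy (H6) and (H7). The letters $C$ and $c$ denote positive constants that depend only on $L,\nu,\tau_1,\tau_2$ and may differ between occurrences. A constant $C_p$ may also depend on $p$.

**Remark 1.** Hypothesis (H1) excludes a Lebesgue null set of autoregressive coefficients. For $D=1$ it only requires $\lambda_1\neq0$.

For an ARMA sequence with infinitely many nonzero moving average weights, (H2) holds whenever the characteristic function of the innovations decays like some power. Indeed, the characteristic function of the forecast error is then a product of arbitrarily many such factors. An innovation density of bounded variation is therefore enough. Hypothesis (H5) holds if $|Y_0|$ has an exponential moment.

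Hypothesis (H4) says that every root occurs in the sequence $\mathrm{Cov}(\mathbf 1\{Y_0>\tau\},Y_k)$, $k\ge0$. We note three cases.

- For $D=1$ it follows from (H3), which gives $\mathrm{Cov}(\mathbf 1\{Y_0>\tau\},Y_0)>0$.
- It follows from (H3) for every autoregression with distinct positive roots. There $Y_0$ increases with each innovation $\xi_{-j}$, so the covariances of $\mathbf 1\{Y_0>\tau\}$ with the $\xi_{-j}$ are nonnegative and not all zero. Up to centring, $s_{0,l}$ is a nonzero multiple of $\sum_j\lambda_l^j\xi_{-j}$.
- For Gaussian innovations it means that every root occurs in the autocovariance function.

## 4. Main results: identification and rates

**Theorem 1.** *Let $(Y_i)$ and $(\widetilde Y_i)$ be linear state-space sequences, possibly of different orders, that satisfy (H1)–(H4) at $\tau$. Suppose that their status sequences at $\tau$, with constants $(a,b)$ and $(\widetilde a,\widetilde b)$, have the same law. Then they have the same roots, and there is a $\sigma>0$ such that*

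$$(Y_i-\tau)_{i\in\mathbb Z}\qquad\text{and}\qquad\big(\sigma(\widetilde Y_i-\tau)\big)_{i\in\mathbb Z}$$

*have the same joint moments of all orders. If $(Y_i)$ also satisfies (H5), these two sequences have the same law, and $(a,b)=(\widetilde a,\widetilde b)$.*

A dilation about $\tau$ does not change the status sequence, so the factor $\sigma$ cannot be removed. A second inspection time fixes it.

**Corollary 1.** *Among linear state-space sequences satisfying (H1)–(H5) at two times $\tau_1<\tau_2$, the laws of the two status sequences determine the law of $(Y_i)$.*

**Corollary 2.** *Consider the models (2) in which $r$ is continuous at $x$, the sequence $(Y_i^x)$ satisfies (H1)–(H5) at $\tau_1<\tau_2<\tau_G$, and*

$$\mathbb P\big(d(x,X_i)\le h,\ i=1,\dots,m\big)>0\qquad\text{for all }m\ge1,\ h>0.$$

*Among these models, the law of the sequence $(X_i,B_i^{\tau_1},B_i^{\tau_2})$ determines $f^x(y)$ for every real $y$, including $y>\tau_G$.*

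**Theorem 2.** *(a) Take $p=\lfloor(\log n)^{1/12}\rfloor$ and $N=\lfloor(\log n)^{1/4}\rfloor$. For all large $n$,*

$$\sup_{\mathcal P}\mathbb E\sup_{y\in\mathbb R}|\widehat f^x(y)-f^x(y)|\le\exp\{-c(\log\log n)^2\}.$$

*(b) If $L$ exceeds a constant depending only on $\tau_1$ and $\tau_2$, then for all large $n$ every estimator $\check f$ based on (3) satisfies*

$$\sup_{\mathcal P}\mathbb E\sup_{y\in\mathbb R}|\check f(y)-f^x(y)|\ge\exp\{-C(\log\log n)^2\}.$$

*(c) Fix $p\ge2$ and take $N=\lfloor(\frac12\log n)^{1/3}\rfloor-1$. With probability tending to one, uniformly over the models in $\mathcal P$ that have no covariate ($X_i\equiv x$),*

$$\max_{j\le p}\left|\int y^j\widehat f^x(y)\,dy-\mathbb EY_0^j\right|\le n^{-1/2}\exp\{C_p(\log n)^{2/3}\}.$$

The minimax risk for the density thus decreases faster than every negative power of $\log n$, and more slowly than every negative power of $n$. In the setting of (c), the mean lifetime is estimated at almost the parametric rate, although no lifetime is observed. The exponent $1/2$ cannot be improved even with complete data, as a shift of a Gaussian autoregression by $n^{-1/2}$ shows.

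**Remark 2.** The constants in (a) and (b) are not shown to match, and the lower bound concerns the data (3) only. We prove rates only for first-order errors. The estimator (4) uses $L$ and is not proposed as a computational method. We do not know whether (H4), (H5), or the part of (H1) that goes beyond nonzero roots can be dropped from Theorem 1.

## 5. Examples

**The first step of the induction.** Let $D=1$ and $\overline B_i=B_i-\mathbb EB_i$. Under (H1)–(H3), Lemma 3 below with $N=2$ gives

$$\lim_{k\to\infty}\lim_{j\to\infty}\frac{\mathbb E[\overline B_0\overline B_k\overline B_{k+j}]}{\mathbb E[\overline B_0\overline B_{k+j}]}=b\,f(\tau)\,(\tau-\mathbb EY_0).$$

Three indicators therefore locate the mean in units of $1/(bf(\tau))$, whatever the innovation law.

**Gaussian errors.** The errors simulated by Benkhaled et al. (2020) form a Gaussian autoregression with coefficient $1/\sqrt2$. It satisfies (H1)–(H5) at every $\tau$. By Theorem 1, no non-Gaussian sequence satisfying (H1)–(H4) can produce the same status sequence.

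**Hypotheses that cannot be omitted.**

- *A zero root.* Add independent white noise to a bounded autoregression. The law of the noise can be rearranged far out in its right tail without changing the law of the status sequence.
- *Failure of (H2).* Let $q$ be an even positive integer, $\rho=1/q$, and let $\xi_i$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$. Then $Y_i$ is uniform on $[0,1]$, and the indicators $\mathbf 1\{Y_i>1/2\}$ are fair coin tosses for every such $q$.
- *Failure of (H3).* Let $\rho=1/4$ and $\tau=0$, and let $g$ be smooth and supported in $[-2,-1]\cup[1,2]$. Then $Y_i$ has the sign of $\xi_i$, and only $\mathbb P(\xi_0>0)$ enters the law of the status sequence.

## 6. Appendix

Fix $\tau$ and set

$$\eta=bf(\tau),\qquad V_i=\eta(Y_i-\tau),\qquad H(v)=a+b\,\mathbf 1\{v>0\},\qquad\psi_m(v)=H(v)\frac{v^m}{m!}.$$

We multiply $s_i$ and $\varepsilon_i$ by $\eta$, so that $V_i=\mathbb EV_0+\sum_ls_{i,l}$. We omit the time index when it is $0$, and regard $V$ as a polynomial in $s$. Put

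$$\varrho=\max_l|\lambda_l|,\qquad\gamma_l=\mathbb E[H(V_0)s_{0,l}],\qquad R_k=\sum_l\lambda_l^ks_{0,l},\qquad\Phi_I=\prod_{i\in I}H(V_i).$$

The variable $R_k=\mathbb E[V_k|\mathcal G_0]-\mathbb EV$ is real, and $V_k-R_k$ is independent of $\mathcal G_0$. Also $\mathbb E\Phi_I=\mathbb E\prod_{i\in I}B_i$, and $\gamma_l\ne0$ by (H4). Covariances are taken without complex conjugation.

Let $f_V$ be the density of $V$. Define $t_j=\mathbb E\psi_j(V)$ for $j\ge0$, and $t_{-j}=(-1)^{j-1}bf_V^{(j-1)}(0)$ for $j\ge1$. The $m$th derivative of $v\mapsto\mathbb E\psi_m(V+v)$ is $a+b\,\mathbb P(V>-v)$. Hence

$$\frac{d^j}{dv^j}\mathbb E\psi_m(V+v)\Big|_{v=0}=t_{m-j},\qquad\text{and}\qquad t_{-1}=1. \tag{5}$$

The Appell polynomials $Q_\alpha$ are defined by the formal power series

$$\Gamma(u,s)=\sum_\alpha u^\alpha Q_\alpha(s)=\frac{e^{u\cdot s}}{\mathbb Ee^{u\cdot s_0}}.$$

Thus $Q_0=1$, $Q_{e_l}$ is the $l$th coordinate, and $\mathbb EQ_\alpha=0$ for $\alpha\ne0$. Moreover $\partial_lQ_\alpha=Q_{\alpha-e_l}$, which is read as zero if $\alpha_l=0$.

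Since $s_k-\Lambda^ks_0$ is independent of $\mathcal G_0$, we have $\mathbb E[\Gamma(u,s_k)|\mathcal G_0]=\Gamma(\Lambda^ku,s_0)$. That is,

$$\mathbb E[Q_\alpha(s_k)|\mathcal G_0]=(\lambda^\alpha)^kQ_\alpha(s_0). \tag{6}$$

Differentiating $\Gamma$ shows that $V\Gamma=\sum_l\partial\Gamma/\partial u_l+\kappa(u)\Gamma$ for a nonrandom series $\kappa$. Taking expectations gives $\kappa(u)=\mathbb E[V\Gamma]$. With $\kappa_\beta=\mathbb E[VQ_\beta]$, we obtain

$$VQ_\alpha=\sum_l(\alpha_l+1)Q_{\alpha+e_l}+\sum_{\beta\le\alpha}\kappa_\beta Q_{\alpha-\beta}. \tag{7}$$

The proofs rest on five lemmas. Lemmas 2–5 are proved at the end of this section.

**Lemma 1** (Petersen, 1982)**.** *A probability measure on $\mathbb R^m$ with finite moments is determined by its joint moments if each of its $m$ coordinate marginals is determined by its moments.*

**Lemma 2.** *Let $y_k=\sum_{j=1}^qc_jz_j^k$, where $|z_j|\le1$. Then*

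$$|c_j|\,|z_j|^k\prod_{i\ne j}|z_j-z_i|\le2^{q-1}\max_{k\le k'<k+q}|y_{k'}|.$$

*In particular, if the $z_j$ are distinct and $y_k=o(\vartheta^k)$ for some $\vartheta>0$, then $c_j=0$ whenever $|z_j|\ge\vartheta$.*

**Lemma 3.** *Assume (H2) and (H3). Let $0\le m<N$, and suppose that $V_k-R_k$ has a bounded density $f_k$ with $N$ bounded continuous derivatives. For every $\mathcal G_0$-measurable $\Phi$ with $|\Phi|\le1$,*

$$\left|\mathbb E[\Phi\psi_m(V_k)]-\sum_{|\alpha|<N}t_{m-|\alpha|}\,\mathbb E[\Phi Q_\alpha]\,(\lambda^\alpha)^k\right|\le2^N(N+1)\|f_k^{(N-m-1)}\|_\infty\,\mathbb E|R_k|^N.$$

*For fixed $N$, the right-hand side is $O(\varrho^{kN})$ as $k\to\infty$.*

**Lemma 4.** *Assume (H2) and (H3). For every $\alpha$, as $k\to\infty$,*

$$\mathrm{Cov}\big(H(V_0),H(V_k)V_kQ_\alpha(s_k)\big)=\sum_l\gamma_l\lambda_l^k\,\mathbb E\big[H(V)(Q_\alpha+VQ_{\alpha-e_l})\big]+o(\varrho^k).$$

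**Lemma 5.** *There is a constant $C_0$, depending only on $L,\tau_1,\tau_2$, with the following property. Let $p\ge2$ and $N\ge C_0p^2$, and let $\theta,\widetilde\theta\in\Theta$ satisfy $\|\pi(\theta)-\pi(\widetilde\theta)\|\le e^{-N^3}$. Then:*

*(a) the moments of $f_\theta$ and $f_{\widetilde\theta}$ of order at most $p$ differ by at most $C_p\exp(-N^3+Cp^2N^2)$;*

*(b) $\|f_\theta-f_{\widetilde\theta}\|_\infty\le C\exp(-c\log^2p)$.*

### Proof of Theorem 1

A tilde marks the quantities of the second model, which is normalised with its own constant $\widetilde\eta$. For polynomials $P$ and $\widetilde P$, write $P\sim\widetilde P$ if

$$\mathbb E[\Phi_IP(s_0)]=\mathbb E[\widetilde\Phi_I\widetilde P(\widetilde s_0)]\qquad\text{for every finite }I\subset\{0,-1,-2,\dots\}.$$

This relation is preserved by linear combinations. The assumption of the theorem gives $1\sim1$.

Suppose that $V^m\sim\widetilde V^m$. Applying this to the set $I\cup\{k\}$ shifted by $-k$ gives

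$$\mathbb E[\Phi_I\psi_m(V_k)]=\mathbb E[\widetilde\Phi_I\widetilde\psi_m(\widetilde V_k)],\qquad k\ge1.$$

Given $z\ne0$, choose $N>m$ with $\max(\varrho,\widetilde\varrho)^N<|z|$. Lemmas 3 and 2 then yield

$$\sum_{\alpha:\,\lambda^\alpha=z}t_{m-|\alpha|}\,\mathbb E[\Phi_IQ_\alpha]=\sum_{\beta:\,\widetilde\lambda^\beta=z}\widetilde t_{m-|\beta|}\,\mathbb E[\widetilde\Phi_I\widetilde Q_\beta]. \tag{8}$$

By (H1), each sum has at most one term.

**Step 1. The roots agree.** Take $m=0$, $I=\{0\}$ and $z=\lambda_l$ in (8). The left-hand side is $\gamma_l\neq0$, so $\lambda_l$ is a nonempty product of roots of the second model. By symmetry, each factor is a nonempty product of roots of the first model. By (H1), there can be only one factor. Hence every root of one model is a root of the other, and we label them so that $\lambda=\widetilde\lambda$.

**Step 2. The induction.** We prove that, for every $m\ge0$,

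$$Q_\alpha\sim\widetilde Q_\alpha\ \text{ for }|\alpha|\le m,\qquad\kappa_\beta=\widetilde\kappa_\beta\ \text{ for }|\beta|\le m-1. \tag{9}$$

For $m=0$ this is $1\sim1$. Assume (9) for some $m$. The next two claims give it for $m+1$.

*Claim 1.* $Q_\alpha\sim\widetilde Q_\alpha$ for $|\alpha|=m+1$.

*Claim 2.* $\kappa_\alpha=\widetilde\kappa_\alpha$ for $|\alpha|=m$.

*Proof of Claim 1.* Starting from $Q_0=1$ and applying (7) $m$ times expresses $V^m$ as a linear combination of the $Q_\alpha$ with $|\alpha|\le m$. The coefficients depend only on the $\kappa_\beta$ with $|\beta|\le m-1$. Thus $V^m\sim\widetilde V^m$.

Now use (8) with $z=\lambda^\alpha$ and $|\alpha|=m+1$. Since $t_{-1}=\widetilde t_{-1}=1$, we get $\mathbb E[\Phi_IQ_\alpha]=\mathbb E[\widetilde\Phi_I\widetilde Q_\alpha]$ for every $I$.

*Proof of Claim 2.* Let $\Delta=\widetilde\kappa_\alpha-\kappa_\alpha$. By (9) and Claim 1, all the terms on the right of (7) are related in the two models, except possibly $\kappa_\alpha Q_0$. Hence

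$$VQ_\alpha+\Delta\sim\widetilde V\widetilde Q_\alpha.$$

Using $I=\{-k,0\}$ and $I=\{0\}$, together with $\mathbb EH(V)=\mathbb E\widetilde H(\widetilde V)$, we find

$$\mathrm{Cov}\big(H(V_0),H(V_k)\{V_kQ_\alpha(s_k)+\Delta\}\big)=\mathrm{Cov}\big(\widetilde H(\widetilde V_0),\widetilde H(\widetilde V_k)\widetilde V_k\widetilde Q_\alpha(\widetilde s_k)\big). \tag{10}$$

By (7) and (9), $Q_\alpha+VQ_{\alpha-e_l}\sim\widetilde Q_\alpha+\widetilde V\widetilde Q_{\alpha-e_l}$. By (9) and Claim 1, $Q_{e_l}\sim\widetilde Q_{e_l}$. Taking $I=\{0\}$ in these relations shows that the sums in Lemma 4 are the same in the two models. Therefore (10) gives

$$\Delta\,\mathrm{Cov}(H(V_0),H(V_k))=o(\varrho^k).$$

By Lemma 3 with $m=0$ and $N=2$, this covariance is $\sum_l\gamma_l\lambda_l^k+O(\varrho^{2k})$. By (H4) and Lemma 2, it is not $o(\varrho^k)$. Hence $\Delta=0$.

**Step 3. Conclusion.** Consider $\mathbb E[V_{i_1}\cdots V_{i_q}]$ with $i_1\le\dots\le i_q$. Expand $V_{i_q}$ by (7), condition on $\mathcal G_{i_{q-1}}$ by (6), multiply by $V_{i_{q-1}}$ using (7), and continue in this way. At the end, use $\mathbb EQ_\alpha=\mathbf 1\{\alpha=0\}$. The result depends only on the roots and the $\kappa_\beta$.

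So $(V_i)$ and $(\widetilde V_i)$ have the same joint moments, which is the first assertion with $\sigma=\widetilde\eta/\eta$. Under (H5) they have the same law, by Lemma 1. Finally, $b=1/f_V(0)$ and $a=\mathbb EB_0-b\,\mathbb P(V>0)$. ∎

### Proof of Corollaries 1 and 2

Theorem 1 gives dilation factors $\sigma_1$ about $\tau_1$ and $\sigma_2$ about $\tau_2$. Comparing variances gives $\sigma_1=\sigma_2$. Comparing means then gives $\tau_2-\tau_1=\sigma_1(\tau_2-\tau_1)$. Hence $\sigma_1=1$, which proves Corollary 1.

In model (2), $Z_0$ has no atoms and $r$ is continuous at $x$. For every finite $I$, as $h\to0$,

$$\mathbb E\Big[\prod_{i\in I}B_i^\tau\ \Big|\ d(x,X_i)\le h,\ i\in I\Big]\longrightarrow\overline G(\tau)^{|I|}\,\mathbb P(Y_i^x>\tau,\ i\in I).$$

These limits determine the law of a status sequence of $(Y_i^x)$ at $\tau$. Corollary 2 now follows from Corollary 1. ∎

### Proof of Theorem 2

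**Step 1. Parts (a) and (c).** Let $n_I$ be the denominator of $\widehat\pi_I^\tau$. It is a sum of $J$-dependent indicators, so

$$\mathbb En_I=(n-J)\phi_x(h_K)^{|I|},\qquad\mathrm{Var}(n_I)\le(2J+1)\mathbb En_I.$$

Condition on the covariates, with $n_I>0$. By (H7) and $f_\theta\le\|g\|_\infty\le L$, the conditional bias of $\widehat\pi_I^\tau$ is at most $(p+2)L^2h_K$. For large $n$ this is below $e^{-N^3}/8$.

Since $\|g(\cdot-v)-g\|_1\le L|v|$, the laws of $Y_k^x$ given $Y_0^x=z$ and given $Y_0^x=z'$ are within $L\rho^k|z-z'|$ in total variation. By the Markov property, two terms of the numerator at lag $J+k$, $k\ge1$, have conditional covariance at most $C\rho^k$. The conditional variance of $\widehat\pi_I^\tau$ is therefore at most $CJ/n_I$.

There are at most $(J+2)^{p+2}$ sets $I$. Chebyshev's inequality, applied to $n_I$ and then to $\widehat\pi_I^\tau$, gives

$$\mathbb P\Big(\|\widehat\pi-\pi(\theta)\|>\tfrac14e^{-N^3}\Big)\le\frac{C(J+2)^{p+3}e^{2N^3}}{n\,\phi_x(h_K)^{p+2}}. \tag{11}$$

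Outside this event, (4) gives $\|\pi(\widehat\theta)-\pi(\theta)\|\le e^{-N^3}$. In both parts $N\ge C_0p^2$ for large $n$, so Lemma 5 applies.

In (a), $pN^3\le(\log n)^{5/6}$, so the bound (11) is $n^{-1+o(1)}$. The loss never exceeds $L$, and Lemma 5(b) gives the result.

In (c), $\phi_x(h_K)=1$, and $\frac12\log n-N^3$ lies between two positive multiples of $(\log n)^{2/3}$. The bound (11) tends to zero, and Lemma 5(a) gives the result.

**Step 2. Two nearly indistinguishable models for (b).** After an affine change of scale, which affects only how large $L$ must be, we may take $\tau_1=1/3$ and $\tau_2=2/3$. Let $r=0$ and $\rho=1/4$, and fix admissible laws for $X_i$ and $C_i$.

Put $M=\lceil5\log n\rceil$, let $P_{M+1}$ be the Legendre polynomial of degree $M+1$, and define

$$w(v)=\frac{P_{M+1}(6v-5)}{2M+4}\,\mathbf 1_{[2/3,1]}(v),\qquad g_0=\mathbf 1_{[0,1]},\qquad g_1=g_0+w.$$

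The function $w$ is orthogonal to polynomials of degree at most $M$. Its total variation and its supremum norm are at most $1$, and $\|w\|_2^2\ge cM^{-3}$.

Under either innovation density, $Y_i\in[0,4/3]$, and the transition density equals $1$ on $(1/3,2/3)$ from every state. The stationary densities $f_0$ and $f_1$ are continuous, so they equal $1$ at $\tau_1$ and $\tau_2$. Both models thus belong to $\mathcal P$ when $L$ is large.

Record whether $Y_i$ lies in the left cell $[0,1/3]$, the middle cell $(1/3,2/3]$ or the right cell $(2/3,4/3]$. The data (3) are a function of this word of length $n$ and of independent variables whose law is the same in both models.

Let $P$ be a polynomial of degree at most $M$. Under both models, $\mathbb E[P(Y_1)\mathbf 1\{Y_1\in\text{cell}\}|Y_0=z]$ equals

$$\int_{z/4}^{1/3}P,\qquad\int_{1/3}^{2/3}P,\qquad\int_{2/3}^{1+z/4}P$$

for the three cells respectively, because $\int P(z/4+v)w(v)\,dv=0$. An outer cell raises the degree by at most one, and the middle cell resets it to zero.

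Compute the probability of a word by conditioning backwards from its last letter. If the word has no run of $M$ outer letters, all degrees remain below $M$. Both models then lead to the expectation of the same polynomial in $Y_0$. These expectations agree, since the first $M$ moments of $\xi_0$, and hence of $Y_0$, agree.

The remaining words have probability at most $n(2/3)^M\le1/n$ under either model. The laws of the data are therefore within $1/n$ in total variation.

**Step 3. Separation of $f_0$ and $f_1$.** Write $\chi_0,\chi_1,\chi_w,\chi_{g_1}$ for the Fourier transforms of $f_0,f_1,w,g_1$. Stationarity gives

$$\chi_1(u)-\chi_0(u)=\chi_{g_1}(u)\{\chi_1(u/4)-\chi_0(u/4)\}+\chi_w(u)\chi_0(u/4).$$

Hence, for every $u$, with $v_j=4^{-j}u/2$,

$$|\chi_w(u)|\prod_{j\ge1}\left|\frac{\sin v_j}{v_j}\right|\le2\|\chi_1-\chi_0\|_\infty\le\tfrac83\|f_1-f_0\|_\infty. \tag{12}$$

We have $|\chi_w(u)|\le\min(1,1/|u|)$ and $\int|\chi_w|^2\ge cM^{-3}$. It follows that the set $\{|u|\le M^4:|\chi_w(u)|\ge M^{-4}\}$ has measure at least $cM^{-3}$ for large $M$.

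For $|u|\le M^4$, only $O(\log M)$ indices $j$ can have $|v_j|>1$. For each of them, the set of such $u$ with $|\sin v_j|<M^{-8}$ has measure $O(M^{-4})$. We can therefore choose $u$ with $|\chi_w(u)|\ge M^{-4}$ for which every factor in (12) with $|v_j|>1$ is at least $M^{-12}$. The product of the other factors is bounded below. Thus

$$\|f_1-f_0\|_\infty\ge\exp(-C\log^2M).$$

By Step 2, every estimator has risk at least $\frac12(1-1/n)\|f_1-f_0\|_\infty$ under one of the two models. This proves (b). ∎

### Proof of Lemma 2

We use the filter of Prony's method. Let $\mathsf S$ be the shift $y_k\mapsto y_{k+1}$. The operator $\prod_{i\ne j}(\mathsf S-z_i)$ sends $y_k$ to $c_jz_j^k\prod_{i\neq j}(z_j-z_i)$. The absolute values of its coefficients sum to at most $2^{q-1}$. ∎

### Proof of Lemma 3

Define polynomials $A_j$ by $\sum_ju^jA_j(v)=e^{uv}/\mathbb Ee^{uV}$, as a formal series. Then $\mathbb EA_j(V+v)=v^j/j!$ and $A_j(V)=\sum_{|\alpha|=j}Q_\alpha$. Put

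$$\zeta=\psi_m-\sum_{j<N}t_{m-j}A_j,\qquad U(v)=\mathbb E\zeta(V_k-R_k+v).$$

By (6), the quantity to be bounded is $|\mathbb E[\Phi\zeta(V_k)]|$, which is at most $\mathbb E|U(R_k)|$.

The function $U$ has $N$ continuous derivatives of polynomial growth, and $\|U^{(N)}\|_\infty\le\|f_k^{(N-m-1)}\|_\infty$. Since $\mathbb EU(R_k+v)=\mathbb E\zeta(V+v)$, equation (5) gives $\mathbb EU^{(j)}(R_k)=0$ for $j<N$.

Let $R'$ be a copy of $R_k$, let $A\geq0$, and put $A'=\max(A,|R'|)$. Writing $U^{(j)}(v)=\mathbb E[U^{(j)}(v)-U^{(j)}(R')]$, we obtain

$$\sup_{|v|\le A}|U^{(j)}(v)|\le\mathbb E\Big[2A'\sup_{|v|\le A'}|U^{(j+1)}(v)|\Big],\qquad j<N.$$

Iterating with independent copies $R^{(0)},\dots,R^{(N)}$ of $R_k$ gives

$$\mathbb E|U(R_k)|\le\|U^{(N)}\|_\infty\,\mathbb E\Big(2\max_{0\le j\le N}|R^{(j)}|\Big)^N\le2^N(N+1)\|U^{(N)}\|_\infty\mathbb E|R_k|^N.$$

Finally, $\mathbb E|R_k|^N=O(\varrho^{kN})$. The density $f_{k+1}$ is a convolution of $f_k$ with a probability measure, so the derivative bounds supplied by (H2) persist for all larger $k$. ∎

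### Proof of Lemma 4

For $0\le v\le1$, let $s_k(v)=s_k-(1-v)\Lambda^ks_0$. The polynomial $V$ is real along this segment, and $s_k(0)$ is independent of $\mathcal G_0$. Put $F_l=H(V)(Q_\alpha+VQ_{\alpha-e_l})$.

Along the segment, $H(V)VQ_\alpha$ is a Lipschitz function of $v$, with derivative $\sum_l\lambda_l^ks_{0,l}F_l(s_k(v))$ almost everywhere. The covariance therefore equals

$$\sum_l\lambda_l^k\int_0^1\mathbb E\big[\{H(V_0)-t_0\}\,s_{0,l}\,F_l(s_k(v))\big]\,dv.$$

As $k\to\infty$, the pair $(s_0,s_k(v))$ converges in law to two independent copies of $s_0$, and all its moments are bounded uniformly in $k$ and $v$. The function under the expectation has polynomial growth. It is almost surely continuous under the limit law, since $\mathbb P(V=0)=0$. Each integral therefore tends to $\gamma_l\,\mathbb EF_l$. ∎

### Proof of Lemma 5

Here $D=1$ and $\lambda_1=\rho$. We write $\gamma=\gamma_1$ and $\omega_j=\mathbb EV^j/j!$. In Steps 1–3, $\tau$ is either of the two inspection times.

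**Step 1. Uniform bounds.** By (H6), $L^{-2}\le\eta\le L$ and $\mathbb E|V|^j\le(C\sqrt j)^j$ for $j\geq1$. Hence $|\omega_j|$, $|t_j|$ and $\mathbb E|Q_j|$ are at most $C^j$ for $j\ge0$. The definition of $Q_j$ gives

$$V^j/j!=\sum_{i\le j}\omega_{j-i}Q_i. \tag{13}$$

The characteristic function of $\xi_0$ is bounded by $L/|u|$. For $k\ge q\geq1$, the characteristic functions of $V_k-R_k$, of $V$ and of $Y_0^x$ are therefore bounded by

$$\prod_{j<q}\frac{C}{\rho^j|u|}\le e^{Cq^2}|u|^{-q}. \tag{14}$$

It follows that the derivatives up to order $N$ of $f_V$, and of $f_k$ for $k\ge N+2$, are at most $e^{CN^2}$. Also $|f_V'|\le C$ and $f_V(0)\ge1$, so

$$\gamma=b\{\mathbb P(V\le0)\,\mathbb EV^++\mathbb P(V>0)\,\mathbb EV^-\}\ge c.$$

Let $k_0=\lceil LN^2\rceil$ and $k_1=k_0+2N$. Then $\rho^{k_0N}\le e^{-N^3}$. For $C_0$ large, we also have $p<N$ and $(p+1)k_1\le N^3$. For $k\ge k_0$, $m<N$ and finite $I\subset\{0,-1,\dots\}$, Lemma 3 gives

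$$\Big|\mathbb E[\Phi_I\psi_m(V_k)]-\sum_{j<N}t_{m-j}\,\mathbb E[\Phi_IQ_j]\,\rho^{jk}\Big|\le e^{CN^2-N^3}. \tag{15}$$

Each coefficient in this sum is at most $e^{CN^2}$ in absolute value.

**Step 2. The autoregressive coefficient.** We may assume $\rho\ge\widetilde\rho$. Subtract the two versions of (15), with $m=0$ and $I=\{0\}$, for $k_0\le k\le k_1$. Apply Lemma 2 to the term $\gamma\rho^k$ of the resulting sum of $2N$ exponentials.

One factor in the product is $\rho-\widetilde\rho$. All the others are at least $\rho(1-\rho)\ge L^{-2}$ in absolute value. Since $\gamma\rho^{k_0}\ge e^{-CN^2}$, we get

$$|\rho-\widetilde\rho|\le e^{CN^2-N^3}.$$

For $k_0\le k\le k_1$, we may therefore replace $\widetilde\rho$ by $\rho$ in the second version of (15).

For $i\ne j$ we have $|\rho^j-\rho^i|\ge\rho^j(1-\rho)$. So Lemma 2 also gives, for any numbers $c_i$ and $1\le j<N$,

$$|c_j|\le e^{CjN^2}\max_{k_0\le k\le k_1}\Big|\sum_{i<N}c_i\rho^{ik}\Big|. \tag{16}$$

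**Step 3. The induction with error bounds.** For $0\le m\le p$, let $\mathcal I_m=\mathcal I(N^3-mk_1,\,p+2-m)$. Let $\epsilon_m$ be the largest of the numbers

$$e^{-N^3},\qquad|\omega_j-\widetilde\omega_j|,\qquad\big|\mathbb E[\Phi_IQ_j]-\mathbb E[\widetilde\Phi_I\widetilde Q_j]\big|,\qquad j\le m,\ I\in\mathcal I_m.$$

By assumption, $\epsilon_0=e^{-N^3}$. Let $m<p$. By (13),

$$\big|\mathbb E[\Phi_IV^m]-\mathbb E[\widetilde\Phi_I\widetilde V^m]\big|/m!\le C^p\epsilon_m,\qquad I\in\mathcal I_m. \tag{17}$$

If $I\in\mathcal I_{m+1}$ and $k_0\le k\le k_1$, then $I\cup\{k\}$ shifted by $-k$ belongs to $\mathcal I_m$. Combine (17), (15) and (16) with $j=m+1$, and recall that $t_{-1}=\widetilde t_{-1}=1$. This gives

$$\big|\mathbb E[\Phi_IQ_{m+1}]-\mathbb E[\widetilde\Phi_I\widetilde Q_{m+1}]\big|\le\epsilon':=e^{CpN^2}\epsilon_m,\qquad I\in\mathcal I_{m+1}.$$

Put $\Delta=\widetilde\omega_{m+1}-\omega_{m+1}$, so that $|\Delta|\le C^p$. For $k_0\le k\le k_1$, use (13) with $j=m+1$ and the set $I=\{-k,0\}\in\mathcal I_{m+1}$. We obtain

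$$\big|\mathbb E[H(V_0)(\psi_{m+1}+\Delta\psi_0)(V_k)]-\mathbb E[\widetilde H(\widetilde V_0)\widetilde\psi_{m+1}(\widetilde V_k)]\big|\le C^p\epsilon'.$$

By (15) and (16) with $j=1$,

$$|\gamma(t_m+\Delta)-\widetilde\gamma\,\widetilde t_m|\le e^{CN^2}\epsilon'.$$

Here $\gamma\ge c$ and $|\gamma-\widetilde\gamma|\le\epsilon'$, while $|t_m-\widetilde t_m|\le C^p\epsilon_m$ by (17). Hence $|\Delta|\le e^{CN^2}\epsilon'$.

We have shown that $\epsilon_{m+1}\le e^{CpN^2}\epsilon_m$. At both inspection times, it follows that

$$\max_{j\le p}|\omega_j-\widetilde\omega_j|\le\epsilon:=\exp(-N^3+Cp^2N^2). \tag{18}$$

**Step 4. The scale and the density.** Let $V^{(1)},V^{(2)}$ and $\eta_1,\eta_2$ correspond to $\tau_1,\tau_2$, and let $\mathrm{sd}$ denote the standard deviation. Then

$$\frac{\tau_2-\tau_1}{\mathrm{sd}(Y_0^x)}=\frac{\mathbb EV^{(1)}}{\mathrm{sd}(V^{(1)})}-\frac{\mathbb EV^{(2)}}{\mathrm{sd}(V^{(2)})},\qquad\eta_1=\frac{\mathrm{sd}(V^{(1)})}{\mathrm{sd}(Y_0^x)}.$$

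These standard deviations lie in $[c,C]$, because the densities and second moments are bounded. By (18), $|\eta_1-\widetilde\eta_1|\le C\epsilon$. Since $Y_0^x=\tau_1+V^{(1)}/\eta_1$, assertion (a) follows.

Let $\chi$ and $\widetilde\chi$ be the characteristic functions of $f_\theta$ and $f_{\widetilde\theta}$. Apply Taylor's formula to the characteristic functions of $V^{(1)}$ and $\widetilde V^{(1)}$. Using (18) and the moment bounds of Step 1, we obtain

$$|\chi(u)-\widetilde\chi(u)|\le C\epsilon\sum_{j<p}(C|u|)^j+2\big(C|u|/\sqrt p\big)^p.$$

For $C_0$ large, $\epsilon\le e^{-N^3/2}$. The right-hand side is then at most $C2^{-p}$ for $|u|\le c\sqrt p$, provided $c$ is small.

For $|u|>c\sqrt p$, use (14) with $q$ the integer part of a small multiple of $\log p$. For large $p$, this bounds the integral of $|\chi|+|\widetilde\chi|$ over that range by $C\exp(-c\log^2p)$. Fourier inversion gives (b) for large $p$. For bounded $p$, (b) follows from $f_\theta,f_{\widetilde\theta}\le L$. ∎

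## References

AVRAM, F. AND TAQQU, M. S. (1987). Noncentral limit theorems and Appell polynomials. *Annals of Probability*, **15**, 767–775.

BENKHALED, A., MADANI, F., AND KHARDANI, S. (2020). Asymptotic normality of the local linear estimation of the conditional density for functional dependent and censored data. *South African Statistical Journal*, **54**, 131–151.

CAI, Z. (1998). Asymptotic properties of Kaplan–Meier estimator for censored dependent data. *Statistics & Probability Letters*, **37**, 381–389.

CAMBANIS, S. AND MASRY, E. (1978). On the reconstruction of the covariance of stationary Gaussian processes observed through zero-memory nonlinearities. *IEEE Transactions on Information Theory*, **24**, 485–494.

DEMONGEOT, J., LAKSACI, A., MADANI, F., AND RACHDI, M. (2013). Functional data: Local linear estimation of the conditional density and its application. *Statistics*, **47**, 26–44.

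FAN, J., YAO, Q., AND TONG, H. (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika*, **83**, 189–206.

GASSIAT, E., LE CORFF, S., AND LEHÉRICY, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research*, **21** (115), 1–40.

GIRAITIS, L. AND SURGAILIS, D. (1986). Multivariate Appell polynomials and the central limit theorem. In EBERLEIN, E. AND TAQQU, M. S. (Editors) *Dependence in Probability and Statistics*. Birkhäuser, Boston, 21–71.

HO, H.-C. AND HSING, T. (1997). Limit theorems for functionals of moving averages. *Annals of Probability*, **25**, 1636–1669.

HU, Y. AND SHUM, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, **171**, 32–44.

KEDEM, B. (1980). *Binary Time Series*. Marcel Dekker, New York.

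LEWBEL, A. AND LINTON, O. (2002). Nonparametric censored and truncated regression. *Econometrica*, **70**, 765–779.

MATZKIN, R. L. (1992). Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models. *Econometrica*, **60**, 239–270.

PETERSEN, L. C. (1982). On the relation between the multidimensional moment problem and the one-dimensional moment problem. *Mathematica Scandinavica*, **51**, 361–366.

VAN KEILEGOM, I. AND AKRITAS, M. G. (1999). Transfer of tail information in censored regression models. *Annals of Statistics*, **27**, 1745–1784.

VAN VLECK, J. H. AND MIDDLETON, D. (1966). The spectrum of clipped noise. *Proceedings of the IEEE*, **54**, 2–19.

XIONG, X., ZHOU, P., AND AILIAN, C. (2018). Asymptotic normality of the local linear estimation of the conditional density for functional time-series data. *Communications in Statistics – Theory and Methods*, **47**, 3418–3440.
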